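# Global Convergence of Policy Gradient in Hamilton-Jacobi Safety Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*— The discounted Safety Bellman Equation of Fisac et al. comes with two kinds of learning algorithm. Safety Q-learning has a convergence proof. Safety REINFORCE, which ascends the expected "time-discounted minimum" of a safety margin, has none. The theory of policy gradient does not cover it, because this expectation neither obeys a Bellman equation under a randomized policy nor is concave in the occupancy measure. We ask whether the method can get stuck, and prove that on finite deterministic systems with exploratory initial states it cannot. The objective is gradient dominated with a polynomial constant, so every stationary policy is globally optimal. Tabular Safety REINFORCE converges to the optimum with probability 1, and with a log barrier it needs polynomially many episodes. These results hold for every payoff generated by monotone contractive backups, including reach-avoid and maximum-reward payoffs, without state augmentation. They rest on a stochastic dominance inequality that bounds the variance of the payoff by the policy gradient. The guarantee is delicate: random transitions, or a literal reading of the discount as random termination, create spurious local maxima and make the optimization NP-hard.**

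## I. Introduction

A controller is safe if its worst moment is acceptable. Hamilton-Jacobi analysis therefore scores a trajectory by the minimum of a safety margin over time [1]. Fisac et al. [2] made this criterion accessible to reinforcement learning by discounting it so that its Bellman backup becomes a contraction. They proved that Q-learning then converges on finite deterministic systems. For their largest experiment they turned to policy optimization, inserting the discounted minimum into the REINFORCE rule [3]. Whether this second algorithm finds the optimal policy seems not to have been asked.

For sums of rewards, policy gradient is well understood. The objective is *gradient dominated*, meaning that suboptimality is bounded by a multiple of the best first-order improvement [4, 5]. Convergence rates and sample bounds follow [6–8], and the theory extends to concave functions of the occupancy measure [9]. Outside that class it can fail, as it does for Markov coherent risk [10].

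Work on non-additive payoffs has mainly concerned value learning [11, 12] and the meaning of the learned values [14–16]. The closest study of policy gradient is by Veviurko et al. [13]. They point out that Bellman equations like that of [2] stop describing the expected payoff once the policy is randomized. They recover a policy gradient formula by adding a real-valued memory to the state, which changes the policy class. We know of no global guarantee for the algorithm of [2], even with exact gradients.

There is reason to expect trouble. The gradient at a state weighs future outcomes according to the margins met on the way there. It can prefer a mediocre action with a certain outcome to the optimal action, whose outcome is still random. States with different attitudes to risk might then sustain one another's randomness at a suboptimal stationary point.

We show that this never happens. Reweighting each action by its exponentiated payoff improves the whole payoff distribution from every state (Theorem 1). Hence a small gradient forces the payoff to be nearly deterministic, which yields gradient domination (Theorem 2) and global convergence (Theorem 3). Two nearby problems have neither property (Theorem 4).

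The reweighting is a form of the reward-weighted update of [17, 18]. For undiscounted sums and deterministic dynamics it tilts the payoff distribution exactly, an identity that underlies linearly solvable control [19, 20]. Our observation is that the identity survives, as an inequality in the useful direction, under any monotone contractive backup.

## II. Background

### A. System dynamics

As in [2, Theorem 2], let $\mathbf X$ and $\mathbf U$ be finite and let $x_{t+1}=\mathbf f(x_t,u_t)$. A policy assigns probabilities $\pi(u|x)$ to the actions at each state. Episodes start from a distribution $\mu$ with $m:=\min_x\mu(x)>0$. Fix $\gamma\in(0,1)$ and put

$$H=\frac1{1-\gamma},\qquad \kappa=\frac Hm .$$

The margin $l$ is scaled to take values in $I=[-\frac12,\frac12]$.

### B. Discounted safety payoffs

We work in the monotone contraction framework of [21]. Each pair $(x,u)$ has a *backup* $\phi_{x,u}:I\to I$ satisfying

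$$0\le\phi_{x,u}(z')-\phi_{x,u}(z)\le\gamma(z'-z)\qquad(z\le z'). \tag{1}$$

The safety backup of [2] is

$$\phi_{x,u}(z)=(1-\gamma)l(x)+\gamma\min\{l(x),z\}. \tag{2}$$

Condition (1) also covers the backup of [14], the family $\min\{l,(1-\gamma)c+\gamma z\}$ studied in [16], the reach-avoid backup of [15], and the maximum-reward backup $\max\{r,\gamma z\}$.

Along a trajectory, let $\Phi_t=\phi_{x_0,u_0}\circ\dots\circ\phi_{x_{t-1},u_{t-1}}$, with $\Phi_0$ the identity. The intervals $\Phi_t(I)$ are nested and have length at most $\gamma^t$. Define the truncated and full payoffs by

$$J_t=\Phi_t(l(x_t)),\qquad J=\lim_{t\to\infty}J_t .$$

For (2), $J$ is the time-discounted minimum [2, Eq. (8)]. Let $V_\gamma$ be the unique solution of

$$V_\gamma(x)=\max_u\phi_{x,u}\big(V_\gamma(\mathbf f(x,u))\big). \tag{3}$$

By monotonicity, $J\le V_\gamma(x_0)$ on every trajectory, with equality if each action attains the maximum.

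### C. Policy optimization

Given $\pi$, let $Z_x$ be the random payoff from $x$, and let

$$Y_{x,u}=\phi_{x,u}(Z_{\mathbf f(x,u)})$$

be the payoff when the first action is $u$. The law of $Z_x$ is the $\pi(\cdot|x)$-mixture of the laws of the $Y_{x,u}$, as in distributional reinforcement learning [22]. Write

$$v(x)=\mathbb EZ_x,\qquad A(x,u)=\mathbb EY_{x,u}-v(x),\qquad F(\pi)=\sum_x\mu(x)v(x).$$

A superscript will indicate the policy when needed. Safety REINFORCE is stochastic gradient ascent on $F$.

For (2), $F$ is not concave in the occupancy measure. To see this, shift the margins into $[-1,0]$. Let a state of margin $0$ move to a relay of margin $-\gamma$ with probability $p$, and otherwise to a relay of margin $0$. Both relays lead to a state of margin $0$. That state chooses an absorbing state of margin $-1$ with probability $q$, and otherwise one of margin $0$. The occupancy measure is affine in $(p,q)$, but the first state has value $-\gamma^2p-\gamma^3(1-p)q$, and all other values are affine.

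One part of the additive theory does carry over. Let $u^*$ attain the maximum in (3) and let $x'=\mathbf f(x,u^*)$. Since $Z_{x'}\le V_\gamma(x')$, condition (1) gives

$$V_\gamma(x)-\mathbb EY_{x,u^*}\le\gamma\big(V_\gamma(x')-v(x')\big). \tag{4}$$

Adding $A(x,u^*)$ and maximizing over $x$ yields

$$\|V_\gamma-v\|_\infty\le H\max_{x,u}A(x,u). \tag{5}$$

For sums of rewards, each coordinate of the gradient is a positive multiple of $A(x,u)$, so (5) is already gradient domination. Here the two can have opposite signs.

## III. Gradient Domination for the Discounted Minimum

Our main tool is a policy change that helps under every attitude to risk. For $\eta>0$, define

$$\pi^{[\eta]}(u|x)=\pi(u|x)\,\frac{\mathbb Ee^{\eta Y_{x,u}}}{\mathbb Ee^{\eta Z_x}} . \tag{6}$$

**Theorem 1.** *(Tilting inequality) For every state $x$ and every continuous nondecreasing $\psi:I\to\mathbb R$,*

$$\mathbb E\,\psi\big(Z_x^{\pi^{[\eta]}}\big)\ \ge\ \frac{\mathbb E\big[\psi(Z_x)e^{\eta Z_x}\big]}{\mathbb Ee^{\eta Z_x}}\ \ge\ \mathbb E\,\psi(Z_x).$$

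*Proof:* We use Chebyshev's association inequality: two nondecreasing functions of one real random variable have nonnegative covariance. This gives the second inequality at once.

Write $\langle Z\rangle$ for a variable whose law is that of $Z$ reweighted by $e^{\eta z}$. Let $\phi$ satisfy (1), and let $\nu$ be the law of $Z$ reweighted by $e^{\eta\phi(z)}$. Both $\psi\circ\phi$ and $w(z)=e^{\eta(z-\phi(z))}$ are nondecreasing. Therefore

$$\mathbb E\,\psi(\langle\phi(Z)\rangle)=\mathbb E_\nu[\psi\circ\phi]\le\frac{\mathbb E_\nu[(\psi\circ\phi)\,w]}{\mathbb E_\nu[w]}=\mathbb E\,\psi(\phi(\langle Z\rangle)).$$

By (6), the law of $\langle Z_x\rangle$ is the $\pi^{[\eta]}(\cdot|x)$-mixture of the laws of the $\langle Y_{x,u}\rangle$. Hence

$$\mathbb E\,\psi(\langle Z_x\rangle)\le\sum_u\pi^{[\eta]}(u|x)\,\mathbb E\,(\psi\circ\phi_{x,u})\big(\langle Z_{\mathbf f(x,u)}\rangle\big).$$

Each $\psi\circ\phi_{x,u}$ is again continuous and nondecreasing, so we may iterate. After $t$ steps the right side is the expectation of $\psi(\Phi_t(\langle Z_{x_t}\rangle))$ along a trajectory of $\pi^{[\eta]}$. The argument of $\psi$ is within $\gamma^t$ of that trajectory's payoff. Letting $t\to\infty$ completes the proof. □

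Determinism is essential here. If an action had several successors, tilting would also reweight the successors, which no policy can do.

To compute the gradient, define the utility that state $x$ inherits from the histories leading to it:

$$g_x(z)=\sum_{t\ge0}\mathbb E_{\mu,\pi}\big[\mathbf 1\{x_t=x\}\,(\Phi_t(z)-\Phi_t(0))\big]. \tag{7}$$

Its difference quotients are at least $m$, from the term $t=0$. They are at most $d(x):=\sum_t\gamma^t\Pr(x_t=x)$, and $\sum_xd(x)=H$. Put

$$G(x,u)=\mathbb Eg_x(Y_{x,u})-\mathbb Eg_x(Z_x).$$

Then $|G|\le H$ and $\sum_u\pi(u|x)G(x,u)=0$.

**Lemma 1.** *(Policy gradient) As the policy $\pi'$ tends to $\pi$,*

$$F(\pi')-F(\pi)=\sum_{x,u}\big(\pi'(u|x)-\pi(u|x)\big)G(x,u)+o(\|\pi'-\pi\|).$$

*Proof:* Let $F_t$ be the expected payoff of following $\pi'$ for $t$ steps and $\pi$ afterward. Then $F_0=F(\pi)$ and $F_t\to F(\pi')$. With the $Y_{x,u}$ drawn under $\pi$, independently of the first $t$ steps,

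$$F_{t+1}-F_t=\mathbb E_{\mu,\pi'}\sum_u(\pi'-\pi)(u|x_t)\,\big(\Phi_t(Y_{x_t,u})-\Phi_t(0)\big).$$

Summing over $t$ gives $\sum_{x,u}(\pi'-\pi)(u|x)\,\mathbb Eg_x^{\pi'}(Y_{x,u})$. The series (7) converges uniformly in the policy and in $z$, so $g_x^{\pi'}\to g_x$ uniformly. Subtracting $\mathbb Eg_x(Z_x)$ changes nothing, because each row of $\pi'-\pi$ sums to zero. □

We use two measures of stationarity:

$$\Gamma=\sum_x\max_uG(x,u),\qquad S=\sum_{x,u}\pi(u|x)|G(x,u)|\le2\Gamma .$$

By Lemma 1, $\Gamma$ is the largest directional derivative of $F$ toward another policy. For softmax policies $\pi_\theta(u|x)\propto e^{\theta(x,u)}$, the lemma gives $\partial F/\partial\theta(x,u)=\pi(u|x)G(x,u)$, so $S=\|\nabla_\theta F\|_1$.

**Proposition 1.** *(The gradient bounds the variance) For every policy,*

$$\sum_x\mu(x)\operatorname{Var}Z_x\ \le\ \sum_{x,u}\pi(u|x)A(x,u)G(x,u)\ \le\ S\max_{x,u}|A(x,u)|.$$

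*Proof:* Theorem 1 with $\psi(z)=z$ gives

$$F(\pi^{[\eta]})\ge F(\pi)+\eta\sum_x\mu(x)\operatorname{Var}Z_x-O(\eta^2).$$

Also $\pi^{[\eta]}(u|x)=\pi(u|x)(1+\eta A(x,u))+O(\eta^2)$. Apply Lemma 1, divide by $\eta$, and let $\eta\to0$. □

This resembles Fisher's theorem that selection raises mean fitness at a rate given by its variance. It shows that all payoffs are deterministic at a stationary policy, where attitudes to risk therefore no longer matter.

For a bound linear in the gradient we need a first-moment version. With $Z_x'$ an independent copy of $Z_x$, define the dispersion

$$\delta=\max_x\mathbb E|Z_x-Z_x'|.$$

**Theorem 2.** *(Gradient domination) For any backups satisfying* (1) *and any policy,*

$$\delta\le160\,\kappa^3S,\qquad\|V_\gamma-v\|_\infty\le321\,H\kappa^4\,\Gamma .$$

*In particular, every policy with $\Gamma=0$ is optimal from every state.*

*Proof:* If $W$ is $Z_x$ or $Y_{x,u}$, then $\mathbb E|W-\mathbb EW|\le\delta$. The function $g_x(z)-Hz/2$ is $H/2$-Lipschitz, so $|\mathbb Eg_x(W)-g_x(\mathbb EW)|\le H\delta/2$. Hence for each $(x,u)$ there is $c\in[m,H]$ with

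$$|G(x,u)-cA(x,u)|\le H\delta . \tag{8}$$

Thus $\max A\le\Gamma/m+\kappa\delta$, and (5) gives $\|V_\gamma-v\|_\infty\le\kappa\Gamma+H\kappa\delta$. Since $S\le2\Gamma$, the second claim follows from the first.

To prove the first, assume $\delta>0$. We will neutralize the actions with large $|A|$ and apply Proposition 1 to the resulting payoff.

Call $(x,u)$ an *outlier* if $|A(x,u)|>2\kappa\delta$. By (8), outliers satisfy $|A|\le2|G|/m$. Let $p$ be the largest probability, over states, of choosing an outlier. Then

$$\sum_{\text{outliers}}\pi(u|x)|A(x,u)|\le\frac{2S}m,\qquad p\,\delta\le\frac SH . \tag{9}$$

Keep the policy, but replace the backup of each outlier $(x,u)$ by the constant $v(x)$. The new backups satisfy (1). Mark their quantities with tildes, evaluate both payoffs on the same trajectory, and set $\rho=\max_x\mathbb E|Z_x-\tilde Z_x|$.

*The payoff changes little.* For an outlier, $\mathbb E|Y_{x,u}-\tilde Y_{x,u}|\le|A|+\delta\le\frac32|A|$. For any other pair this expectation is at most $\gamma\rho$. By (9), $\rho\le3S/m+\gamma\rho$, that is,

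$$\rho\le3\kappa S. \tag{10}$$

*The gradient changes little.* The map $\tilde\Phi_t$ equals $\Phi_t$ if no outlier occurs before time $t$, and is constant otherwise. By (7), the Lipschitz constants $\ell_x$ of $h_x=g_x-\tilde g_x$ therefore satisfy $\sum_x\ell_x\le\sum_t\gamma^t\,tp\le H^2p$. Dropping the indices on $Y$ and $Z$,

$$G-\tilde G=\big[\mathbb Eh_x(Y)-\mathbb Eh_x(Z)\big]+\mathbb E\big[\tilde g_x(Y)-\tilde g_x(\tilde Y)\big]-\mathbb E\big[\tilde g_x(Z)-\tilde g_x(\tilde Z)\big].$$

Average the absolute values over $u\sim\pi(\cdot|x)$, recalling that the $Y_{x,u}$ mix to $Z_x$. The three terms contribute at most $\ell_x\delta$, $d(x)\rho$ and $d(x)\rho$. Summing over $x$ and using (9) and (10),

$$\tilde S\le S+H^2p\delta+2H\rho\le8H\kappa S .$$

*Conclusion.* If $\rho\ge\delta/4$, then (10) gives $\delta\le12\kappa S$ and we are done. Otherwise $\tilde\delta\ge\delta-2\rho\ge\delta/2$. Outliers now have $|\tilde A|=|v(x)-\tilde v(x)|\le\rho$, and other pairs have $|\tilde A|\le2\kappa\delta+2\rho$. Thus $\max|\tilde A|\le\frac52\kappa\delta$. Since $(\mathbb E|Z-Z'|)^2\le2\operatorname{Var}Z$, Proposition 1 for the new backups yields

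$$\frac{m\delta^2}8\le\sum_x\mu(x)\operatorname{Var}\tilde Z_x\le\tilde S\max|\tilde A|\le20H\kappa^2S\delta .$$

This is $\delta\le160\kappa^3S$. □

## IV. Results

We now derive guarantees for the sampled algorithm, give a rate that does not depend on the state space, and identify two settings in which the landscape is no longer benign.

### A. Convergence: Safety REINFORCE

An episode of length $T$, drawn from $\mu$ and the softmax policy $\pi_\theta$, gives the estimate of [2, Eq. (11)]:

$$D_T=J_T\,s_T,\qquad s_T=\sum_{t<T}\nabla_\theta\log\pi_\theta(u_t|x_t).$$

The $(x,u)$ coordinate of $s_T$ is $\sum_{t<T}\mathbf 1\{x_t=x\}(\mathbf 1\{u_t=u\}-\pi(u|x))$. With unmarked norms Euclidean or operator norms, it follows that

$$\|s_T\|\le\sqrt2\,T,\quad\|\nabla s_T\|\le T,\quad|s_T(x,u)|\le T,\quad\mathbb E|s_T(x,u)|\le2T\pi(u|x).$$

Write $F=\mathbb EJ_0+\sum_t\mathbb E[J_{t+1}-J_t]$, where $|J_{t+1}-J_t|\le\gamma^t$. The $t$-th term has gradient $\mathbb E[(J_{t+1}-J_t)s_{t+1}]$ and Hessian $\mathbb E[(J_{t+1}-J_t)(s_{t+1}s_{t+1}^\top+\nabla s_{t+1})]$. Summing gives

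$$\|\nabla F\|\le2H^2,\qquad\|\nabla^2F\|\le6H^3, \tag{11}$$

and the same bounds hold for each $v(x)$. Put $b_T=2\sum_{t\ge T}(t+1)\gamma^t=2H(T+H)\gamma^T$. Since $\mathbb ED_T=\nabla\mathbb EJ_T$, we also have

$$\begin{aligned}\|\mathbb ED_T-\nabla F\|&\le b_T,&\|D_T\|&\le T,\\ |(\mathbb ED_T-\nabla F)(x,u)|&\le b_T\,\pi(u|x),&\mathbb E[D_T(x,u)^2]&\le T^2\pi(u|x).\end{aligned} \tag{12}$$

We will use the Robbins-Siegmund theorem [23] in the following form. Let $R_k,a_k,c_k$ be nonnegative adapted variables with $\mathbb E_kR_{k+1}\le R_k+a_k-c_k$, where $\mathbb E_k$ conditions on the past. Then, almost surely on $\{\sum a_k<\infty\}$, $R_k$ has a finite limit and $\sum c_k<\infty$.

**Theorem 3.** *(Convergence of Safety REINFORCE) From any $\theta_0$, let $\theta_{k+1}=\theta_k+\alpha_kD_{T_k}$, with a fresh episode at each step. Suppose the deterministic sequences $\alpha_k>0$ and $T_k\ge1$ satisfy*

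$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2T_k^2<\infty,\qquad\sum_k\alpha_kT_k\gamma^{T_k}<\infty .$$

*Then, with probability 1, $v^{\pi_{\theta_k}}\to V_\gamma$. Moreover, any deterministic policy $\sigma_k$ that plays a most probable action of $\pi_{\theta_k}$ at each state is exactly optimal for all large $k$.*

For example, one may take $\alpha_k=(k+1)^{-2/3}$ and $T_k=\lceil H\log(k+2)\rceil$.

*Proof:* A subscript $k$ refers to $\pi_{\theta_k}$.

*The dispersion vanishes.* We first show that $\nabla F(\theta_k)\to0$, by a standard argument [24]. By (11) and (12),

$$\mathbb E_kF(\theta_{k+1})\ge F(\theta_k)+\alpha_k\|\nabla F(\theta_k)\|^2-2H^2\alpha_kb_{T_k}-3H^3\alpha_k^2T_k^2 .$$

Since $F$ is bounded, $\sum\alpha_k\|\nabla F(\theta_k)\|^2<\infty$ almost surely. The series $\sum\alpha_k(D_{T_k}-\nabla F(\theta_k))$ also converges, being an $L^2$-bounded martingale plus an absolutely convergent series. So, uniformly in $j\ge k$ as $k\to\infty$,

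$$\|\theta_j-\theta_k\|\le2H^2\sum_{i=k}^{j-1}\alpha_i+o(1).$$

Suppose $\|\nabla F(\theta_k)\|\ge2\epsilon$ at a large $k$. Then $\|\nabla F(\theta_j)\|\ge\epsilon$ as long as $\sum_{i=k}^{j-1}\alpha_i\le\epsilon/(24H^5)$. These indices contribute at least $\epsilon^3/(24H^5)$ to the tail of a convergent series, which is impossible for large $k$. Thus the gradient tends to zero, and Theorem 2 gives $\delta_k\to0$.

*The values converge.* For every pair,

$$\big|\mathbb EY_{x,u}-\phi_{x,u}(v_k(\mathbf f(x,u)))\big|\le\delta_k. \tag{13}$$

Also $\sum_u\pi_k(u|x)|A_k(x,u)|\le\delta_k$, so $|A_k(x,\sigma_k(x))|\le|\mathbf U|\delta_k$. Hence $v_k$ is an approximate fixed point of the contractive backup of $\sigma_k$, and

$$\|v_k-v^{\sigma_k}\|_\infty\le H(|\mathbf U|+1)\delta_k\to0 .$$

There are finitely many vectors $v^\sigma$, while $\|v_{k+1}-v_k\|_\infty\le2H^2\alpha_kT_k\to0$. So $v^{\sigma_k}$ is eventually a constant $\bar v$, and $v_k\to\bar v$.

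*The limit is optimal.* By (13), each $A_k(x,u)$ converges. On the event $\bar v\ne V_\gamma$, (5) shows that some limit is positive. For that pair $(x,u)$, (8) gives $\liminf G_k(x,u)>0$. We show that for each fixed pair this has probability zero.

As in [4], the update conserves $\sum_w\theta_k(x,w)$. Therefore $N_k=\sum_we^{\theta_k(x,w)}$ is at least a deterministic constant $N_*>0$. Put $R_k(w)=e^{-\theta_k(x,w)}$, so that $R_k(w)\pi_k(w|x)=1/N_k$. Once $\alpha_kT_k\le1$, we may combine (12) with the bound $e^{-y}\le1-y+y^2$, valid for $|y|\le1$, to get

$$\mathbb E_kR_{k+1}(w)\le R_k(w)-\frac{\alpha_kG_k(x,w)}{N_k}+\frac{\alpha_kb_{T_k}+\alpha_k^2T_k^2}{N_*}.$$

Apply Robbins-Siegmund with $w=u$, splitting $G_k$ into positive and negative parts. On the event $\liminf G_k(x,u)>0$, it gives $\sum\alpha_k/N_k<\infty$. Since $|G_k|\le H$, a second application shows that every $R_k(w)$ is bounded on this event.

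All logits at $x$ are then bounded below. Their sum is constant, so they are also bounded above. Thus $N_k$ is bounded, which forces $\sum\alpha_k<\infty$, a contradiction. □

For the backup (2), this is also a statement about undiscounted safety. Let $V(x)$ be the largest achievable value of $\inf_tl(x_t)$. We have

$$\min\{l(x),z\}\le\phi_{x,u}(z)\le\min\{l(x),\,z+1-\gamma\}.$$

The left inequality gives $V_\gamma\ge V$. A trajectory of $\sigma_k$ attains its least margin at some time $t<|\mathbf X|$, and the right inequality gives $J\le l(x_t)+t(1-\gamma)$. So for large $k$, the policy $\sigma_k$ keeps the margin at least $V(x)-|\mathbf X|(1-\gamma)$ forever, from every $x$.

With Theorem 2 in hand, the log-barrier argument of [4, 7, 8] gives a finite-time bound.

**Corollary 1.** *(Polynomially many episodes) Let $\epsilon,\beta\in(0,1)$ and $\lambda=\epsilon/(321H\kappa^4|\mathbf X||\mathbf U|)$. Choose $T$ and $K$ with*

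$$b_T^2\le\beta\lambda^2/2,\qquad K\ge900H^3T^2\beta^{-2}\lambda^{-4}.$$

*From $\theta_0=0$, take $K$ ascent steps of size $\alpha=1/(4T\sqrt{H^3K})$ on $L=F+\lambda\sum_{x,u}\log\pi_\theta(u|x)$, estimating $\nabla F$ by $D_T$. With probability at least $1-\beta$, a uniformly chosen iterate among $\theta_0,\dots,\theta_{K-1}$ satisfies $\|V_\gamma-v\|_\infty\le\epsilon$.*

*Proof:* The $(x,u)$ coordinate of $\nabla L$ is $\pi G+\lambda(1-|\mathbf U|\pi)$. The Hessian of $L$ has norm at most $7H^3$, the estimated gradient has norm at most $2T$, and $\sup L-L(0)\le1$. Hence

$$\mathbb E_kL(\theta_{k+1})\ge L(\theta_k)+\tfrac\alpha2\big(\|\nabla L(\theta_k)\|^2-b_T^2\big)-14H^3\alpha^2T^2 .$$

Summing over $k$, the chosen iterate satisfies

$$\mathbb E\|\nabla L\|^2\le b_T^2+15T\sqrt{H^3/K}\le\beta\lambda^2.$$

By Markov's inequality, $\|\nabla L\|\le\lambda$ with probability at least $1-\beta$. In that case $G\le\lambda|\mathbf U|$ at every pair, so $\Gamma\le\lambda|\mathbf X||\mathbf U|$. Apply Theorem 2. □

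### B. Scalability: a rate independent of the state space

The proof of Theorem 1 does not need $\mathbf X$ to be finite. No measurability issue arises, since only countably many states are reachable from any given one. Iterating (6) exactly attains the rate that natural policy gradient has for sums of rewards [4]. Global convergence of a related reward-weighted scheme in the additive case is proved in [25].

**Corollary 2.** *(Dimension-free rate) Let $\mathbf X$ be any set, let $\pi_0$ be uniform, and let $\pi_{k+1}=\pi_k^{[\eta]}$. Then*

$$\|V_\gamma-v_K\|_\infty\le\frac HK\Big(1+\frac{\log|\mathbf U|}\eta\Big).$$

*Proof:* Let $e_k=V_\gamma-v_k\in[0,1]$. By Theorem 1, $e_k$ is nonincreasing in $k$. The function $\eta\mapsto\log\mathbb Ee^{\eta Z_x}$ is convex and vanishes at zero. So, under $\pi_k$, the quantity $\eta^{-1}\log\mathbb Ee^{\eta Z_x}$ is at most the tilted mean $\mathbb E\langle Z_x\rangle$, which is at most $v_{k+1}(x)$ by Theorem 1. Jensen's inequality and (4) now give

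$$\frac1\eta\log\frac{\pi_{k+1}(u^*|x)}{\pi_k(u^*|x)}\ge\mathbb EY_{x,u^*}-v_{k+1}(x)\ge e_{k+1}(x)-\gamma e_k(x').$$

Sum over $k<K$ and put $E=\sup_x\sum_{k=1}^Ke_k(x)$. We obtain $E\le\eta^{-1}\log|\mathbf U|+\gamma(1+E)$. Finally, $Ke_K\le E$. □

### C. Limits: two nearby problems

In [2] the discount is motivated as the probability that an episode continues. Taking this literally gives the expected minimum up to a geometric termination time,

$$\hat J=(1-\gamma)\sum_{t\ge0}\gamma^t\min_{s\le t}l(x_s).$$

This payoff differs from $J$, although both tend to $\inf_tl(x_t)$ as $\gamma\to1$. The difference is decisive for policy gradient.

**Theorem 4.** *(Spurious optima and hardness) Fix a rational $\gamma\in(0,1)$, three actions and uniform $\mu$. Consider either*

*(a) the safety payoff $J$ with random transitions, or*

*(b) the payoff $\hat J$ with deterministic transitions.*

*In each case the expected payoff can have a local maximum that is not global. Moreover, there is $c_\gamma>0$ such that approximating its maximum over policies $\pi(u|x)$ to within $c_\gamma/|\mathbf X|$ is NP-hard.*

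The proof is in the Appendix.

## V. Conclusion

### A. Summary

On finite deterministic systems, every payoff built from monotone contractive backups is gradient dominated with a polynomial constant. Safety REINFORCE therefore converges globally in the same setting in which Safety Q-learning was known to converge.

### B. Implications for Hamilton-Jacobi safety analysis

The nested form of the discounted minimum was chosen to suit temporal difference learning. It also gives policy search a landscape without traps, which literal random termination does not. The same holds for reach-avoid backups and for combinations of safety and performance such as $\min\{l(x),(1-\gamma)r(x,u)+\gamma z\}$.

### C. Implications for reinforcement learning

Randomness in the policy and randomness in the dynamics both break the Bellman equation for a non-additive expected payoff, but their effects on optimization differ. The first can always be turned into an improvement, by Theorem 1. The second can make optimization over memoryless policies intractable, and is the case that calls for state augmentation [13].

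### D. Limitations and future work

Our gradient guarantees assume tabular policies, a fixed discount and an initial distribution with full support. They do not cover neural policies or bootstrapped actor-critic methods. The constant $321H\kappa^4$ is much larger than the constant $\kappa$ available for sums of rewards, so Corollary 1 establishes polynomial complexity without offering a practical episode count. We do not know the best exponents.

## Appendix

We prove Theorem 4. Both payoffs commute with adding a constant to $l$, so we use margins in $[-1,0]$. Satisfiability remains NP-complete when each clause has at most three literals, all positive or all negative [26]. Fix such a formula, and put

$$a=\frac{\gamma+\gamma^2}{1+\gamma^2},\qquad\Delta=a-\gamma=\gamma^2(1-a)>0 .$$

Create absorbing states with margins $0$, $-a$ and $-1$. For each variable create a state $y_i$ of margin $0$ with two actions. The action *false* leads to the absorbing state $-a$. The action *true*, chosen with probability $p_i$, depends on the case:

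- In (a), it leads to the absorbing state $-1$ with probability $\gamma$, and otherwise to the absorbing state $0$.
- In (b), it leads through a relay of margin $0$ to the absorbing state $-1$.

Let $b=\gamma a$ in (a) and $b=a$ in (b). Direct evaluation gives the following expected payoffs in both cases.

| Starting state | Expected payoff |
|---|---|
| $y_i$ | $-\gamma a+\gamma\Delta p_i$ |
| margin $0$, moving to $y_i$ | $-\gamma^3-\gamma^2\Delta(1-p_i)$ |
| margin $-b$, moving to $y_i$ | $-b-\gamma\Delta p_i$ |

For each $i$, add a state of margin $-b$ that must move to $y_i$. It cancels the dependence of the first row on $p_i$. For each clause $C$, add a state whose actions lead to the variables of $C$. Give it margin $0$ if $C$ is positive and $-b$ if $C$ is negative. Repeat actions wherever fewer than three are needed.

The expected payoff from a uniform start is an explicit rational constant minus $\gamma\Delta B/|\mathbf X|$, where

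$$B=\gamma\sum_{C\text{ positive}}\ \sum_{i\in C}\pi(i|C)(1-p_i)+\sum_{C\text{ negative}}\ \sum_{i\in C}\pi(i|C)\,p_i .$$

Since $B$ is affine in the action distribution of each state, a deterministic policy minimizes it. The minimum is $0$ if the formula is satisfiable and at least $\gamma$ otherwise. This proves hardness with $c_\gamma=\gamma^2\Delta/3$.

For a spurious maximum, take the satisfiable formula $(y_1\vee y_2)\wedge(\neg y_1\vee\neg y_2)\wedge y_1$. Let $q$ be the probability that the first clause selects $y_1$, let $r$ be the probability that the second selects $y_2$, and put $s=1-p_2$. Then

$$B=\gamma+(1-\gamma)p_1+\gamma q+r+\gamma s-(\gamma q+r)(p_1+s).$$

All four variables are nonnegative and have positive linear coefficients. Hence $p_1=q=r=s=0$ is a local minimum of $B$ with value $\gamma$, while the global minimum is $0$. □
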